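# Exact Constants and Optimal Bias Correction in the Oracle Approximation of Normal-Score Correlation Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a $p$-dimensional Gaussian copula model, the normal-score correlation matrix of $n$ observations is known to lie within $C(\log p+\log\log n)/n$, in max norm, of the sample correlation matrix of the unobserved Gaussian data. We show that for $\log p=o(n)$ the best constant is $C=2+o(1)$, uniformly over latent correlation matrices. An explicit bias correction improves the rate to $(\log p+\sqrt{\log p\,\log\log n})/n$, and no rank-based estimator approximates the oracle at a better rate. For sparse correlation matrices and $p\to\infty$ we find the exact first-order size of the corrected discrepancy. It has three phases, with transitions at $p=(\log n)^{3/2}$ and $p=n^{(3+\sqrt3)/4}$. The proof splits each entry of the discrepancy into a Gaussian quadratic form and an independent sum over extreme observations.

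## 1 Introduction

Consider $n$ independent copies of a random vector $X\in\mathbb R^p$ such that, for unknown strictly increasing functions $f_1,\dots,f_p$,

$$(f_1(X_1),\dots,f_p(X_p))^\top\sim N_p(0,\Sigma),\qquad \operatorname{diag}(\Sigma)=\mathbf 1. \tag{1}$$

Write $Z\in\mathbb R^{n\times p}$ for the latent Gaussian sample and $\widehat R^G$ for its Pearson correlation matrix, which we call the oracle. Although $Z$ is hidden, the rank $R_{ij}$ of $Z_{ij}$ within column $j$ is observed. The normal-score correlation matrix is

$$\widehat\Sigma^{\rm NS}_{jk}=\frac1{n\gamma_n}\sum_{i=1}^n q_{R_{ij}}q_{R_{ik}},\qquad q_r=\Phi^{-1}\Big(\frac r{n+1}\Big),\quad \gamma_n=\frac1n\sum_{r=1}^n q_r^2. \tag{2}$$

Klaassen & Wellner (1997) proved the efficiency of (2) for $p=2$, and Zhao & Genest (2019) gave a linear expansion in high dimension. Our starting point is Theorem 2.1 of Anonymous (2026): with probability at least $1-Ce^{-t}$,

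$$\|\widehat\Sigma^{\rm NS}-\widehat R^G\|_{\max}\le C\,\frac{\log p+t+\log\log n}{n}. \tag{3}$$

That paper asks whether the term $\log\log n$ is needed. Zhao (2026), where (3) also appears, shows that it is. For one entry with fixed correlation $|\rho|<1$, Proposition 3.6 there gives

$$\mathbb E\big|n(\widehat\Sigma^{\rm NS}_{jk}-\widehat R^G_{jk})+\rho m_n\big|\le C_\rho(1+\sqrt{m_n}),\qquad m_n\sim\log\log n.$$

This estimate has a constant depending on $\rho$ and gives no exponential tail, so it does not sharpen (3). It also leaves open the constant in (3) and the accuracy of other rank-based estimators.

Our main result, Theorem 2.1, identifies the bias uniformly in $\rho$ and bounds the fluctuation around it with sharp leading constants. Define

$$b_n(\rho)=\rho\log\{1+(1-\rho^2)\log n\},\qquad \widehat\Sigma^{\rm BC}=\widehat\Sigma^{\rm NS}+n^{-1}b_n(\widehat\Sigma^{\rm NS}), \tag{4}$$

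where $b_n$ acts entrywise. The theorem gives (3) with leading constant $2+\varepsilon$. It also shows that, with high probability,

$$\|\widehat\Sigma^{\rm BC}-\widehat R^G\|_{\max}\lesssim\frac{\log p+\sqrt{\log p\,\log\log n}}{n}.$$

This is of smaller order than (3) when $\log p=o(\log\log n)$. For larger $p$ we prove that no rank-based estimator improves the order, so only the constant remains to be found. Theorem 2.3 computes it for sparse $\Sigma$ throughout $\log p=o(n)$ and shows that $2$ cannot be lowered.

The proofs refine the columnwise coupling of Anonymous (2026), whose conditional Gaussian argument we reuse. That coupling bounds the length of the difference between a score column and its latent column. We also determine its direction: up to a negligible error, normal scoring clips the latent column and adds a random Hermite polynomial. Hermite expansions of this matching error are classical in tests of normality (de Wet & Venter, 1972; del Barrio et al., 1999). Bounding a matching cost by a negative Sobolev norm is also an established method (Ledoux, 2017; Peyre, 2018). Here the expansion is made accurate outside events of probability $e^{-x}$, for any $x\to\infty$ with $x=o(n)$. The polynomials then produce a Gaussian quadratic form with computable spectrum, and the clipping produces a sum of independent terms.

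**Roadmap.** The results are stated in Section 2 and derived in Section 3 from lemmas proved in Appendices A to C. Section 4 records two consequences, and Section 5 describes what remains open.

**Notation.** We take $n\ge3$ and $p\ge2$, and put $\ell_n=\log\log n$. The letters $c,C$ stand for positive constants that depend only on their subscripts, if any. The standard normal density is $\phi$, and $W_2$ is the quadratic Wasserstein distance. Functions act on vectors coordinatewise. Derivatives are written $\partial$, since a prime marks the second column of a pair.

## 2 Main results

All bounds are expressed through

$$\beta_a(x)=\min_{0<\lambda\le a}\Big(\frac x\lambda+\lambda\ell_n\Big)=\begin{cases}2\sqrt{x\ell_n},&x\le a^2\ell_n,\\ x/a+a\ell_n,&x\ge a^2\ell_n,\end{cases}$$

with $a=1$ or $a=\sqrt3$. Note that $\beta_{\sqrt3}\le\beta_1\le\sqrt3\,\beta_{\sqrt3}$ and $\beta_1(x)\asymp x+\sqrt{x\ell_n}$.

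### 2.1 Oracle approximation

**Theorem 2.1** (Sharp oracle approximation). *For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. Let $\Sigma$ be any correlation matrix, let $t\ge0$, and suppose that $x=2\log p+t\le c_\varepsilon n$. Then, with probability at least $1-C_\varepsilon e^{-t}$,*

$$\Big\|\widehat\Sigma^{\rm NS}-\widehat R^G+\frac{b_n(\Sigma)}n\Big\|_{\max}\le(1+\varepsilon)\frac{\beta_1(x)}n,\qquad \|\widehat\Sigma^{\rm BC}-\widehat R^G\|_{\max}\le(1+\varepsilon)\frac{\beta_1(x)}n.$$

**Corollary 2.2** (The constant in (3)). *Under the same conditions and with the same probability,*

$$\|\widehat\Sigma^{\rm NS}-\widehat R^G\|_{\max}\le(1+\varepsilon)\,\frac{2\log p+t+2\log\log n}{n}.$$

When $x>c_\varepsilon n$, bounds of order $x/n$ are trivial because all entries are bounded. Hence Corollary 2.2 contains (3).

### 2.2 Exact asymptotics

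Put $\tau_n(x)=\max\{\beta_{\sqrt3}(x),\,x-\log n\}$.

**Theorem 2.3** (Three phases). *Let $p\to\infty$ with $\log p=o(n)$, and suppose that $\Sigma$ has $p^{1+o(1)}$ nonzero entries. Then*

$$\frac{n\|\widehat\Sigma^{\rm BC}-\widehat R^G\|_{\max}}{\tau_n(2\log p)}\longrightarrow1\quad\text{in probability}.$$

*The same limit holds for $\widehat\Sigma^{\rm NS}$ if $\Sigma=I_p$ or if $\log\log n=o(\log p)$.*

With $\alpha_0=(3+\sqrt3)/4\approx1.183$, the phases are as follows.

| Dimension | $\tau_n(2\log p)$, up to a factor $1+o(1)$ |
|---|---|
| $p\le(\log n)^{3/2}$ | $\sqrt{8\log p\,\log\log n}$ |
| $(\log n)^{3/2}\le p\le n^{\alpha_0}$ | $\frac2{\sqrt3}\log p+\sqrt3\log\log n$ |
| $p\ge n^{\alpha_0}$ | $2\log p-\log n$ |

The bound of Theorem 2.1 is therefore attained both when $p\le\sqrt{\log n}$ and when $\log p/\log n\to\infty$. The second case shows that the coefficient $2$ of $\log p$ in Corollary 2.2 is optimal.

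### 2.3 Optimality among rank-based estimators

Call $\widehat\Gamma$ *rank-based* if it is a function of $(R_{ij})$ and of independent auxiliary randomness.

**Theorem 2.4** (Lower bound). *Let $\Sigma=I_p$ and $p\to\infty$ with $\log p=o(n)$. For every rank-based $\widehat\Gamma$ and every $\varepsilon>0$,*

$$\mathbb P\big\{n\|\widehat\Gamma-\widehat R^G\|_{\max}\ge(1-\varepsilon)\,\beta_{\sqrt3}(2\log p)\big\}\longrightarrow1.$$

Thus the worst-case bound for $\widehat\Sigma^{\rm BC}$ is within a factor $\sqrt3+o(1)$ of the best possible, and within $1+o(1)$ when $p\le\sqrt{\log n}$. At $\Sigma=I_p$, normal scores attain the optimal constant up to $p=n^{\alpha_0}$.

**Corollary 2.5** (Minimax rate). *For all $p\ge2$ and all $n$ above a universal constant,*

$$\inf_{\widehat\Gamma\text{ rank-based}}\ \sup_\Sigma\ \mathbb E\|\widehat\Gamma-\widehat R^G\|_{\max}\asymp\min\Big\{1,\frac{\log p+\sqrt{\log p\,\log\log n}}n\Big\},$$

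*and $\widehat\Sigma^{\rm BC}$ attains this rate.*

## 3 Proofs of the main results

We argue along arbitrary sequences with $x\to\infty$ and $\nu:=n/x\to\infty$. Correlations may vary along the sequence.

Write $V=O_*(a)$ if for every $K$ there is $C$ such that eventually $\mathbb P(|V|>Ca)\le e^{-Kx}$. Write $V=o_*(a)$ if this holds for every $K$ and every $C>0$. These symbols add and multiply like $O$ and $o$. A factor $\nu^{o(1)}$ inside $O_*$ means that the bound holds with $\nu^\delta$ for each fixed $\delta>0$. A conditionally centered Gaussian variable with standard deviation $o_*(a)$ is $o_*(a\sqrt x)$.

### 3.1 Expansion of a score column

Let $Y$ be a column of $Z$. Let $S$ be its score column, with entries $q_{R_{ij}}/\sqrt{\gamma_n}$, and let $\mu_S$ be the empirical measure of these entries. Let $U$ be $Y$ centered and rescaled so that $\|U\|_2^2=\|S\|_2^2=n$. We use three facts from Anonymous (2026, Lemma 3.1, Corollary 2.7, and eq. (23) with the proof of Lemma A.2):

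$$\|S-Y\|_2=O_*(\sqrt{x+\ell_n}),\qquad \widehat\Sigma^{\rm NS}_{jk}-\Sigma_{jk}=O_*(\nu^{-1/2}),\qquad nW_2^2(\mu_S,N(0,1))\le48. \tag{5}$$

Choose a clipping level and a polynomial degree by

$$\kappa=\sqrt{2\log\nu},\qquad M=\lceil\kappa^2/\min(x,\kappa)\rceil.$$

Then

$$\kappa\le M=o(\kappa^2),\qquad \ell_n-\log x\le\log M\le\ell_n+1. \tag{6}$$

For the lower bound on $\log M$, use $\kappa^2\ge\log n$ if $x\le\sqrt n$, and $M\ge1$ otherwise.

Let $\bar y$ be $y$ clipped to $[-\kappa,\kappa]$, and put $D=\bar Y-Y$. Let $h_m$ be the orthonormal Hermite polynomials, so that $\partial h_m=\sqrt m\,h_{m-1}$. Let $\chi(y)=\min\{1,(\kappa-|y|)_+\}$ and $\varphi_m=\chi h_{m-1}$. For $1\le m\le M$ define

$$\xi_m=\frac1{\sqrt n}\sum_i\{h_m(\bar Y_i)-\mathbb Eh_m(\bar Y_1)\},\qquad A_m=-\frac{\xi_m\,\varphi_m(Y)}{\sqrt{mn}}\in\mathbb R^n.$$

Put $A=\sum_{m\le M}A_m$ and $A^0=A_1+A_2$.

**Lemma 3.1** (Column expansion). *We have*

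$$S=Y+D+A+r,\qquad U=Y+A^0+r^0,\qquad \|r\|_2+\|r^0\|_2=o_*(\sqrt x).$$

*Moreover $\|D\|_2+\|U-Y\|_2=O_*(\sqrt x)$, $\|D\|_1=O_*(\nu^{o(1)}x)$ and $\|A\|_\infty=O_*(\nu^{-1/2+o(1)})$.*

The oracle thus makes the first two Hermite corrections, and the scores make all $M$.

### 3.2 Proof of Theorem 2.1

Fix columns $Y,Y'$ with indices $j,k$ and correlation $\rho$, and put $T=T_{jk}=n(\widehat\Sigma^{\rm NS}_{jk}-\widehat R^G_{jk})$. If $|\rho|=1$, then $T=b_n(\rho)=b_n(\widehat\Sigma^{\rm NS}_{jk})=0$, so assume $|\rho|<1$. Define

$$\psi(y,y')=yy'-\tfrac\rho2(y^2+y'^2),\qquad \Delta(y,y')=\psi(\bar y,\bar y')-\psi(y,y'),\qquad J=\sum_i\Delta(Y_i,Y_i').$$

Only *extreme rows*, those outside $[-\kappa,\kappa]^2$, contribute to $J$.

Let $\eta_m=n^{-1/2}\varphi_m(Y)^\top(Y'-\rho Y)$, define $\eta_m'$ symmetrically, and put

$$\widehat Q=\sum_{m=3}^M\Big[-\frac{\xi_m\eta_m+\xi_m'\eta_m'}{\sqrt m}+\frac{\rho^{m-1}\xi_m\xi_m'-\frac\rho2(\xi_m^2+\xi_m'^2)}m\Big]. \tag{7}$$

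Let $Q$ be the same quadratic form evaluated at a centered Gaussian vector with the covariance of

$$\big(h_m(Y_1),\ h_m(Y_1'),\ h_{m-1}(Y_1)(Y_1'-\rho Y_1),\ h_{m-1}(Y_1')(Y_1-\rho Y_1')\big)_{3\le m\le M}. \tag{8}$$

**Proposition 3.2** (Decomposition of an entry). *We have $T=\widehat Q+J+o_*(\beta_1(x))$. On an enlarged probability space, $\widehat Q=Q+o_*(x)$ with $Q$ independent of the indices and values of the extreme rows.*

The next two lemmas control the two parts. In both, $\delta\in(0,1)$ is fixed.

**Lemma 3.3** (Quadratic form). *We have $\mathbb EQ=-b_n(\rho)+o(x)$ and $\operatorname{Var}Q\le2\ell_n+C$. For $|\lambda|\le1-\delta$,*

$$\log\mathbb Ee^{\lambda(Q-\mathbb EQ)}\le\lambda^2\ell_n+C_\delta.$$

*If $\rho=0$, this holds for $|\lambda|\le(1-\delta)\sqrt3$.*

**Lemma 3.4** (Extreme rows). *With $\Delta=\Delta(Y_1,Y_1')$, we have $n\log\mathbb Ee^{(1-\delta)|\Delta|}=o(x)$. If $\rho=0$ and $\mathcal D=\{|Y_1|>\kappa,\ |Y_1'|>\kappa\}$, then also*

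$$n\log\mathbb E\exp(\sqrt3\,|\Delta|1_{\mathcal D^c})=o(x),\qquad n\,\mathbb E[e^{(1-\delta)|\Delta|};\mathcal D]\le e^{o(x)}/n.$$

**Proposition 3.5** (Tails of an entry). *Fix $\varepsilon\in(0,1)$, and let $T^c$ be either $T+b_n(\rho)$ or $T+b_n(\widehat\Sigma^{\rm NS}_{jk})$. Eventually,*

$$\mathbb P\{|T^c|>(1+\varepsilon)\beta_1(x)\}\le e^{-(1+\varepsilon/10)x}.$$

*If $\rho=0$, the same holds with $\tau_n(x)$ in place of $\beta_1(x)$.*

*Proof.* Since $|\partial b_n|\le3\log n$ on $[-1,1]$, (5) gives

$$b_n(\widehat\Sigma^{\rm NS}_{jk})-b_n(\rho)=o_*(x). \tag{9}$$

So $T^c=V+o_*(\beta_1(x))$ with $V=Q-\mathbb EQ+J$. It suffices to bound $V$ at the levels with $\varepsilon/2$ in place of $\varepsilon$. Define $\delta$ by $(1-\delta)(1+\varepsilon/2)=1+\varepsilon/4$.

Let $\lambda_*$ attain the minimum in $\beta_1(x)$, and take $\lambda=(1-\delta)\lambda_*$. By Lemmas 3.3 and 3.4 and the independence of $Q$ and $J$,

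$$\mathbb P\{|V|>(1+\tfrac\varepsilon2)\beta_1(x)\}\le2\exp\{-(1+\tfrac\varepsilon4)(x+\lambda_*^2\ell_n)+\lambda^2\ell_n+o(x)\}\le e^{-(1+\varepsilon/4)x+o(x)}.$$

Now let $\rho=0$. On the event that no row is extreme in both coordinates, the same computation applies with $\beta_{\sqrt3}$ in place of $\beta_1$. On the complementary event, take $\lambda=1-\delta$ and a union bound over the doubly extreme row. By Lemma 3.4, this event contributes at most

$$\exp\{-(1+\tfrac\varepsilon4)\tau_n(x)+\ell_n-\log n+o(x)\}$$

to $\mathbb P\{|V|>(1+\varepsilon/2)\tau_n(x)\}$. If $x\le\sqrt{\log n}$, the exponent is eventually below $-2x$. Otherwise $\ell_n=o(x)$, and $\tau_n(x)\ge\max(x-\log n,\,x/2)$ bounds the exponent by $-(1+\varepsilon/8)x+o(x)$. ∎

To prove Theorem 2.1, we claim that there are $x_\varepsilon,c_\varepsilon>0$ such that

$$\mathbb P\{|T^c|>(1+\varepsilon)\beta_1(x)\}\le e^{-x}\qquad\text{for all }\rho\text{ and all }x_\varepsilon\le x\le c_\varepsilon n.$$

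Otherwise there would be counterexamples along a sequence with $x\to\infty$ and $n/x\to\infty$, contrary to Proposition 3.5. The bound $e^{x_\varepsilon}e^{-x}$ therefore holds for all $x\le c_\varepsilon n$. Take $x=2\log p+t$ and sum over the pairs $j<k$ and both choices of $T^c$. This proves the theorem.

For Corollary 2.2, use $\beta_1(x)\le x+\ell_n$ and $|b_n|\le\log(1+\log n)\le(1+\varepsilon)\ell_n$. The last inequality holds after decreasing $c_\varepsilon$, since $n\ge1/c_\varepsilon$.

### 3.3 Proofs of the lower bounds

Let $\Sigma=I_p$ and $x=2\log p$. The ranks are then independent of the order statistics of the columns. Let $Z^\circ$ have the ranks of $Z$ and freshly drawn order statistics, so that $Z^\circ$ has the law of $Z$. For iid standard normal variables $g_{mj}$ independent of $Z^\circ$, put

$$\eta^\circ_{mjk}=n^{-1/2}\varphi_m(Z^\circ_{\cdot j})^\top Z^\circ_{\cdot k},\qquad Q^\circ_{jk}=\sum_{m=3}^M\frac{g_{mj}\eta^\circ_{mjk}+g_{mk}\eta^\circ_{mkj}}{\sqrt m}.$$

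**Lemma 3.6** (Conditional Gaussian form). *One can construct the $g_{mj}$ and a $\sigma$-field $\mathcal H$ independent of them, which contains the ranks and $Z^\circ$, such that*

$$\max_{j<k}|T_{jk}-a_{jk}+Q^\circ_{jk}|=o_{\mathbb P}(\beta_1(x))$$

*for some $\mathcal H$-measurable variables $a_{jk}$.*

**Lemma 3.7** (Size of the Gaussian part). *For each $\varepsilon>0$, we have $\max_{j<k}|Q^\circ_{jk}|\ge(1-\varepsilon)\beta_{\sqrt3}(x)$ with probability tending to one.*

Add the randomization of $\widehat\Gamma$ to $\mathcal H$. By Lemma 3.6, up to a uniformly negligible error, $n(\widehat\Gamma-\widehat R^G)_{jk}=\tilde a_{jk}-Q^\circ_{jk}$, where $\tilde a_{jk}=a_{jk}+n(\widehat\Gamma-\widehat\Sigma^{\rm NS})_{jk}$.

Given $\mathcal H$, the array $\tilde a$ is fixed and $Q^\circ$ is centered Gaussian. Shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson, 1955). Hence, for every $u$,

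$$\mathbb P\{\max_{j<k}|\tilde a_{jk}-Q^\circ_{jk}|\le u\}\le\mathbb P\{\max_{j<k}|Q^\circ_{jk}|\le u\}.$$

Lemma 3.7 now gives Theorem 2.4.

For the upper bound in Corollary 2.5, integrate the tail bound of Theorem 2.1, using boundedness of the entries when $x>c_\varepsilon n$.

For the lower bound, let $\mathcal R(n,p)$ be the infimum of the risks of rank-based estimators at $\Sigma=I_p$. Theorem 2.4 and a subsequence argument give $p_0$ and $c$ such that $\mathcal R(n,p)\ge\beta_{\sqrt3}(2\log p)/(4n)$ for $p_0\le p\le e^{cn}$. Extra independent columns can be simulated, so $\mathcal R(n,p)$ is nondecreasing in $p$. This covers $p>e^{cn}$. Applying a two-column estimator to every pair gives $\mathcal R(n,p_0)\le p_0^2\,\mathcal R(n,2)$, which covers $p<p_0$.

### 3.4 Proof of Theorem 2.3

Let $x=2\log p$. By (9) and a union bound, it suffices to study $\max_{j<k}|T_{jk}+b_n(\Sigma_{jk})|$. The assertion about $\widehat\Sigma^{\rm NS}$ then follows from $b_n(I_p)=0$ and $|b_n|\le\ell_n+1$.

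*Upper bound.* For the at most $e^x$ zero entries of $\Sigma$, apply the second part of Proposition 3.5. For the $e^{x/2+o(x)}$ nonzero entries, apply the first part with $x/\sqrt3$ in place of $x$. This suffices because $1/\sqrt3>1/2$ and $\beta_1(x/\sqrt3)\le\beta_{\sqrt3}(x)$. The last inequality follows on replacing $\lambda$ by $\lambda/\sqrt3$ in the definition of $\beta_a$.

*Lower bound.* By Turán's theorem, $\Sigma$ has an identity principal submatrix of size $p^{1-o(1)}$. Passing to it changes $\tau_n$ by a factor $1+o(1)$, so assume $\Sigma=I_p$. In view of Theorem 2.4, only subsequences with $x-\log n\ge\beta_{\sqrt3}(x)$ remain. On these, $x\ge2\log n$.

Fix $\varepsilon\in(0,1/2)$, define $y>\kappa$ by $y^2=(1-\varepsilon)x+\log n$, and put $\pi_y=\Phi(-y)$. Let $\mathcal K$ count the triples $(i,j,k)$ with $j<k$ and $Z_{ij},Z_{ik}>y$. Then

$$\mathbb E\mathcal K\asymp np^2\pi_y^2=e^{\varepsilon x+o(x)},\qquad \operatorname{Var}\mathcal K\le\mathbb E\mathcal K+np^3\pi_y^3\lesssim(\mathbb E\mathcal K)^{3/2}.$$

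So $\mathcal K/\mathbb E\mathcal K\to1$ in probability.

Condition on $Z_{ij},Z_{ik}>y$ for one triple. This event has probability at least $e^{-2x}$, so the remainders in Proposition 3.2 are still $o_{\mathbb P}(x)$. The law of $Q$ is unchanged, so $Q=o_{\mathbb P}(x)$. The rows other than $i$ contribute $o_{\mathbb P}(x)$ to $J$, by Lemma 3.4. Row $i$ contributes

$$\kappa^2-Z_{ij}Z_{ik}\le2\log n-y^2=-(x-\log n)+\varepsilon x.$$

Thus $|T_{jk}|\ge x-\log n-2\varepsilon x$ with conditional probability tending to one. By Markov's inequality, only $o_{\mathbb P}(\mathbb E\mathcal K)$ of the counted triples violate this bound. Hence some pair satisfies it with probability tending to one. Since $\varepsilon$ is arbitrary, Theorem 2.3 follows.

## 4 Applications

**Restricted eigenvalues.** Let $\mathrm{RE}(H)$ be the infimum of $v^\top Hv$ over unit vectors satisfying $\|v_{\mathcal S^c}\|_1\le c_0\|v_{\mathcal S}\|_1$ for some set $\mathcal S$ of size at most $s$. Such vectors have $\|v\|_1^2\le(1+c_0)^2s$. On the event of Corollary 2.2, therefore,

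$$|\mathrm{RE}(\widehat\Sigma^{\rm NS})-\mathrm{RE}(\widehat R^G)|\le(1+\varepsilon)(1+c_0)^2s\,\frac{2\log p+t+2\ell_n}n.$$

This makes the leading constant in Corollary 2.5 of Anonymous (2026) explicit.

**Convex programs.** The corrected matrix has unit diagonal, but we do not claim that it is positive semidefinite. When a convex program requires this, use a correlation matrix nearest to $\widehat\Sigma^{\rm BC}$ in max norm. Since $\widehat R^G$ is itself a correlation matrix, this step at most doubles the distance to the oracle and preserves the minimax rate.

## 5 Discussion

The three phases have different causes. In the first, the variances of many Hermite degrees add up to about $2\log\log n$, and the maximum behaves like that of a Gaussian array. In the second, it is cheaper to use columns with unusually large sample skewness, the lowest Hermite degree that the oracle does not correct. This is the origin of $\sqrt3$. In the third, the maximum comes from one observation that is extreme in two coordinates.

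The exact minimax constant over all $\Sigma$ remains open for $p>\sqrt{\log n}$, where Theorems 2.1 and 2.4 determine it within a factor $\sqrt3$. Our argument also gives no numerical values for $c_\varepsilon$ and $C_\varepsilon$.

## A Proofs for Section 3.1

The appendices rely on four published inequalities.

* **Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $v$ of degree at most $M$ in jointly Gaussian variables satisfies $\|v\|_{L^4}\le3^{M/2}\|v\|_{L^2}$.

* **Talagrand's inequality** (Talagrand, 1996). Let $V_i$ be iid centered vectors in a separable Hilbert space, with $\|V_i\|\le B$ and $\sum_i\mathbb E\langle V_i,f\rangle^2\le w^2$ for all unit $f$. With probability at least $1-Ce^{-u}$,
$$\Big\|\sum_iV_i\Big\|\le C\Big(\mathbb E\Big\|\sum_iV_i\Big\|+w\sqrt u+Bu\Big).$$

* **Peyre's inequality** (Peyre, 2018, Theorem 1 of the arXiv version). For probability measures $\mu,\mu_0$ on $\mathbb R$,
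$$W_2(\mu,\mu_0)\le2\sup\Big\{\int f\,d(\mu-\mu_0):f\in C^1,\ \int(\partial f)^2d\mu_0\le1\Big\}.$$

* **Zaitsev's coupling** (Zaitsev, 1987; stated as eq. (1.1) in Berthet & Mason, 2006). Let $u>0$. A sum of independent centered vectors in $\mathbb R^d$, each of norm at most $B$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $u$ with probability at most $Cd^2\exp\{-cu/(d^2B)\}$.

We first bound the effect of truncation. Put $\omega=\nu^{-1/5}\sqrt x$. Eventually,

$$\nu^{o(1)}x/\sqrt n\le\omega,\qquad \sqrt n\,\nu^{-3/4+o(1)}\le\omega. \tag{10}$$

**Lemma A.1** (Truncation). *Fix at most three columns, including $Y$. Let $\mathcal E$ be the event that a given row exceeds $\kappa-1$ in absolute value in one of them, and let $N$ be the number of such rows.*

1. *Uniformly over $m\le M$ and $|y|\le\kappa$, we have $|h_m(y)|\le\nu^{o(1)}$. Hence the sup norms and Lipschitz constants of the $\varphi_m$ are at most $\nu^{o(1)}$.*
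2. *We have $\mathbb E\|D\|_2^2=o(x)$, $\|D\|_2=O_*(\sqrt x)$ and $N+\|D\|_1=O_*(\nu^{o(1)}x)$.*
3. *Let $v$ be a polynomial of the row of degree at most $M$ with $\mathbb Ev^2\le1$, or a function bounded by $\nu^{o(1)}$. Then $\mathbb E[v^2;\mathcal E]\le\nu^{-1/2+o(1)}$ and $\mathbb E[|v|;\mathcal E]\le\nu^{-3/4+o(1)}$.*

*Proof.* For standard normal $g$, we have $h_m(y)=\mathbb E(y+\mathrm ig)^m/\sqrt{m!}$. So for $1\le m\le M$ and $|y|\le\kappa$,

$$|h_m(y)|\le\frac{(\kappa+\sqrt m)^m}{\sqrt{m!}}\le\Big(\frac{4e\kappa^2}m\Big)^{m/2}\le\Big(\frac{4e\kappa^2}M\Big)^{M/2}=e^{o(\kappa^2)}=\nu^{o(1)}.$$

Next, $\|D\|_2$ is the distance from $Y$ to a cube, so it is 1-Lipschitz, and $\mathbb E\|D\|_2^2\le4n\phi(\kappa)/\kappa^3=o(x)$. Gaussian concentration gives $\|D\|_2=O_*(\sqrt x)$. Since $\mathbb P(\mathcal E)\le6\Phi(1-\kappa)=\nu^{-1+o(1)}$, the binomial Chernoff bound controls $N$. Also $\|D\|_1\le\sqrt N\|D\|_2$.

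Part 3 follows from Hölder's inequality, because $\|v\|_{L^4}\le\nu^{o(1)}$ by hypercontractivity and (6). ∎

**Proof of Lemma 3.1.** Hoeffding's inequality, Lemma A.1 and a union bound give

$$\max_{m\le M}|\xi_m|=O_*(\nu^{o(1)}\sqrt x). \tag{11}$$

Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\phi)$.

*Projection of the empirical process.* Let $F_n$ be the empirical distribution function of $Y$, and set

$$G^{(i)}(y)=\frac{1\{Y_i\le y\}-\Phi(y)}{\phi(y)}\,1\{|y|\le\kappa\},\qquad G=\frac1{\sqrt n}\sum_iG^{(i)}.$$

For a polynomial $H$, direct integration gives

$$\langle G^{(i)},\partial H\rangle=-\{H(\bar Y_i)-\mathbb EH(\bar Y_i)\}. \tag{12}$$

The projection of $G$ onto polynomials of degree less than $M$ is therefore $G_M=-\sum_{m\le M}\xi_mh_{m-1}/\sqrt m$. We apply Talagrand's inequality to $G-G_M$, which requires three estimates.

First, Mills' bound gives $\mathbb E\|G\|^2=\int_{-\kappa}^\kappa\Phi(1-\Phi)/\phi\le2\log\kappa+C$. Lemma A.1 gives $\mathbb E\xi_m^2\ge1-\nu^{-1/2+o(1)}$, so $\mathbb E\|G_M\|^2\ge\log M-1$. Hence

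$$\mathbb E\|G-G_M\|^2\le\log(\kappa^2/M)+C\le\log x+C.$$

Second, $\|G^{(i)}\|^2\le\int_{-\kappa}^\kappa1/\phi\le C\nu/\kappa$. So we may take $B=C/\sqrt{x\kappa}$.

Third, let $f=\sum_{m>M}a_mh_{m-1}$ be a finite sum with $\|f\|=1$. Put $H=\sum_{m>M}a_mh_m/\sqrt m$, so that $\partial H=f$ and $\|H\|^2\le1/M$. Integration by parts gives

$$H(\kappa)^2\Phi(-\kappa)=\int_\kappa^\infty\{H^2\phi-2Hf\,\Phi(-y)\}\,dy\le\int_\kappa^\infty\Big(H^2+\frac{2|Hf|}\kappa\Big)\phi\,dy,$$

and likewise at $-\kappa$. Thus $\mathbb EH(\bar Y_1)^2\le\|H\|^2+2\|H\|/\kappa\le3/\kappa$. By (12) and density, we may take $w^2=3/\kappa$.

With $u=Kx$, Talagrand's bound is at most $C_K(\sqrt{\log x}+\sqrt{x/\kappa})$. So $\|G-G_M\|=o_*(\sqrt x)$. By (11) and Lemma A.1, also $\|(1-\chi)G_M\|=O_*(\nu^{-1/4+o(1)}\sqrt x)$. Therefore

$$\|G-\chi G_M\|=o_*(\sqrt x). \tag{13}$$

*Transport.* Put $a=\chi G_M/\sqrt n$, so that $A=a(Y)=a(\bar Y)$. By (11), the sup norm and Lipschitz constant of $a$ are $O_*(\nu^{-1/2+o(1)})$. This gives the bound on $\|A\|_\infty$, and we may work on the event that both are at most $\nu^{-2/5}$. There $y\mapsto y+a(y)$ is an increasing bijection of $[-\kappa,\kappa]$ with derivative at most $2$, and it changes $\phi$ by at most a factor $2$.

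Let $\mu$ be the empirical measure of $\bar Y+A$, with distribution function $F_\mu$, and let $\mu_0$ be the law of $\bar Y_1$. For $|y|<\kappa$ we have $F_\mu(y+a(y))=F_n(y)$. Taylor's formula then gives

$$(F_\mu-\Phi)(y+a(y))=\phi(y)\{n^{-1/2}(G-\chi G_M)(y)+O(\kappa\nu^{-4/5})\}.$$

Moreover $\int f\,d(\mu-\mu_0)=-\int_{-\kappa}^\kappa(\partial f)(F_\mu-\Phi)\,dy$, and $\mu_0\ge\phi\,dy$ on $[-\kappa,\kappa]$. Peyre's inequality, Cauchy–Schwarz, a change of variables and (13) yield

$$nW_2^2(\mu,\mu_0)\le4n\int_{-\kappa}^\kappa\frac{(F_\mu-\Phi)^2}\phi\le C\{\|G-\chi G_M\|^2+n\kappa^2\nu^{-8/5}\}=o_*(x).$$

Also $nW_2^2(\mu_0,N(0,1))\le\mathbb E\|D\|_2^2=o(x)$. The vectors $S$ and $\bar Y+A$ are ordered alike, so $\|r\|_2^2=nW_2^2(\mu_S,\mu)$. The triangle inequality and (5) give $\|r\|_2=o_*(\sqrt x)$.

*The oracle column.* Put $m_1=n^{-1}\sum_iY_i$ and $m_2=n^{-1}\sum_i(Y_i^2-1)$. Both are $O_*(\nu^{-1/2})$. Expanding $U=(Y-m_1\mathbf 1)/(1+m_2-m_1^2)^{1/2}$ gives

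$$\|U-Y+m_1\mathbf 1+\tfrac12m_2Y\|_2=O_*(\sqrt n/\nu)=o_*(\sqrt x).$$

In particular $\|U-Y\|_2=O_*(\sqrt x)$.

Since $Y_i^2-\bar Y_i^2=D_i^2+2\kappa|D_i|$, Lemma A.1 and (10) give $\xi_1=\sqrt n\,m_1+O_*(\omega)$ and $\xi_2=\sqrt{n/2}\,m_2+O_*(\omega)$. Finally,

$$\sum_i\{1-\chi(Y_i)\}^2(1+Y_i^2)\le(1+2\kappa^2)N+2\|D\|_2^2=O_*(\nu^{o(1)}x).$$

Together these give $\|A^0+m_1\mathbf 1+\frac12m_2Y\|_2=o_*(\sqrt x)$, and hence $\|r^0\|_2=o_*(\sqrt x)$. The bounds on $D$ are in Lemma A.1. ∎

## B Proofs for Section 3.2

We first couple sums over the non-extreme rows with a Gaussian vector. We then prove the decomposition and bound its two parts.

**Lemma B.1** (Gaussian coupling). *Fix $k\le3$ columns. Let $v$ be a vector of at most $4M$ centered polynomials of these coordinates. Suppose that each has degree at most $M$, has second moment at most one, and is bounded by $\nu^{o(1)}$ on $[-\kappa,\kappa]^k$. Let $\mathcal O$ be the set of rows outside this cube, and put $\hat v=n^{-1/2}\sum_{i\notin\mathcal O}v(Z_i)$.*

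*There is a vector $g\sim N(0,\mathbb Evv^\top)$ with $\|\hat v-g\|_2=O_*(\omega)$. It is a function of $\hat v$, $|\mathcal O|$ and auxiliary randomness, and it is independent of $\mathcal F=\sigma(\mathcal O,(Z_i)_{i\in\mathcal O})$.*

*Proof.* Given $\mathcal F$, the remaining rows are iid with the law of a row conditioned on the cube. By Lemma A.1 and (10), the conditional mean of $\hat v$ has norm at most $\omega$. Its conditional covariance $\Gamma_{\mathcal F}$ is within $O_*(\nu^{-1/2+o(1)})$ of $\Gamma=\mathbb Evv^\top$ in operator norm.

Apply Zaitsev's coupling conditionally, with $B=\nu^{o(1)}/\sqrt n$ and $u=\omega$. The failure probability is at most $\nu^{o(1)}\exp(-x\nu^{3/10-o(1)})$. Write the coupled vector as $\Gamma_{\mathcal F}^{1/2}\zeta$, where $\zeta$ is standard normal given $\mathcal F$ and hence independent of $\mathcal F$. The construction depends on $\mathcal F$ only through $|\mathcal O|$.

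Put $g=\Gamma^{1/2}\zeta$. The claim follows from $\|\Gamma_{\mathcal F}^{1/2}-\Gamma^{1/2}\|_{\rm op}\le\|\Gamma_{\mathcal F}-\Gamma\|_{\rm op}^{1/2}$ and $\|\zeta\|_2=O_*(\nu^{o(1)}\sqrt x)$. ∎

**Proof of Proposition 3.2.** For vectors put $\Psi(e,e')=\sum_i\psi(e_i,e_i')$. Since $S,S',U,U'$ all have squared norm $n$, we have $T=\Psi(S,S')-\Psi(U,U')$. With $W=Y'-\rho Y$ and $W'=Y-\rho Y'$, define

$$\mathcal L(e,e')=\Psi(Y+e,Y'+e')-\Psi(Y,Y')=e^\top W+e'^\top W'+\Psi(e,e').$$

Then $T=\mathcal L(S-Y,S'-Y')-\mathcal L(U-Y,U'-Y')$. We substitute Lemma 3.1 and discard three kinds of terms.

* The remainders $r,r^0$ are functions of $Y$, and $W$ is independent of $Y$. So $r^\top W$ and $(r^0)^\top W$ are conditionally Gaussian and are $o_*(x)$. The same holds for the primed terms.
* The terms of $\Psi$ that contain a remainder are $o_*(\sqrt{x(x+\ell_n)})$, by Cauchy–Schwarz and (5).
* The inner product of $A$ or $A'$ with $D$ or $D'$ is $O_*(\nu^{-1/2+o(1)}x)$, by the $\ell_\infty$ and $\ell_1$ bounds of Lemma 3.1.

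Since $\mathcal L(D,D')=J$, we obtain

$$T=J+\mathcal L(A,A')-\mathcal L(A^0,A^{0\prime})+o_*(\beta_1(x)).$$

Here $A_m^\top W=-\xi_m\eta_m/\sqrt m$ exactly. By Hoeffding's inequality, Lemma A.1 and Hermite orthogonality, uniformly in $m,l\le M$,

$$n^{-1}\varphi_m(Y)^\top\varphi_l(Y')=\rho^{m-1}1\{m=l\}+O_*(\nu^{-1/2+o(1)}).$$

The same holds within one column, with $\rho$ replaced by $1$. By (11), these errors contribute $o_*(x)$ to $\Psi(A,A')$ and $\Psi(A^0,A^{0\prime})$. The terms with $m\le2$ cancel, which leaves $\widehat Q$.

For the second assertion, apply Lemma B.1 to (8). The summands of $\xi_m$ and $\eta_m$ differ from those of $\hat v$ only on the $N$ rows of Lemma A.1, apart from the centering in $\xi_m$. So each coordinate differs from the corresponding coordinate of $\hat v$ by at most

$$\nu^{o(1)}(N+\|D\|_1+\|D'\|_1)/\sqrt n+\sqrt n\,\nu^{-3/4+o(1)}=O_*(\omega). \tag{14}$$

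The Gaussian vector has norm $O_*(\nu^{o(1)}\sqrt x)$. Hence $\widehat Q-Q=O_*(\nu^{o(1)}\omega\sqrt x)=o_*(x)$. ∎

**Proof of Lemma 3.3.** Put $\sigma^2=1-\rho^2$. The four variables of index $m$ in (8) lie in the $m$th Wiener chaos, so the summands $Q_m$ of $Q$ are independent.

*Diagonalization.* Fix $m$ and write $\xi,\xi',\eta,\eta'$ for the four Gaussian variables. Then $\mathbb E\xi^2=1$, $\mathbb E\eta^2=\sigma^2$, $\mathbb E\xi\eta=0$ and $\mathbb E\xi\xi'=\rho^m$. Gaussian integration by parts in $Y_1'-\rho Y_1$ gives

$$\mathbb E\xi'\eta=\sqrt m\,\sigma^2\rho^{m-1},\qquad \mathbb E\eta\eta'=\sigma^2\{(m-1)\sigma^2\rho^{m-2}-\rho^m\}.$$

Let $\xi_\pm=(\xi\pm\xi')/\sqrt2$ and $\eta_\pm=(\eta\pm\eta')/\sqrt2$. The two signs give independent pairs. With $u=\pm\rho^{m-2}$ and $\zeta_\pm=\sqrt m\,\eta_\pm+\frac\rho2(1-u)\xi_\pm$, we have $mQ_m=-\xi_+\zeta_+-\xi_-\zeta_-$. Moreover

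$$\mathbb E\xi_\pm^2=1+u\rho^2,\qquad \mathbb E\xi_\pm\eta_\pm=\sqrt m\,u\rho\sigma^2,\qquad \mathbb E\eta_\pm^2=\sigma^2\{1-u\rho^2+(m-1)u\sigma^2\}.$$

The covariance of $\xi_\pm$ and $\zeta_\pm$, and the determinant of their covariance matrix, are therefore

$$c_\pm=\rho\{mu\sigma^2+\tfrac12(1-u)(1+u\rho^2)\},\qquad d_\pm=m\sigma^2\{1-u^2\rho^2+(m-1)u\sigma^2\}\ge0.$$

The matrix $ab^\top+ba^\top$ has eigenvalues $a^\top b\pm\|a\|_2\|b\|_2$ for $a,b\in\mathbb R^2$. So $Q$ has the law of $\frac12\sum\theta g_\theta^2$ with independent standard normal $g_\theta$. Each $m$ and each sign contributes the two values

$$\theta=-\frac{c_\pm+\sqrt{c_\pm^2+d_\pm}}m,\qquad \theta=-\frac{c_\pm-\sqrt{c_\pm^2+d_\pm}}m.$$

*Largest eigenvalue.* We claim that $|\theta|\le1$. It suffices to show that $F:=d_\pm/m+2|c_\pm|\le m$, since then $|c_\pm|\le m$ and $c_\pm^2+d_\pm\le(m-|c_\pm|)^2$. We use $|u|\le|\rho|$, $\rho^2\sigma^2\le1/4$ and $\rho^2\sigma^4\le4/27$.

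* If $u<0$, then $d_\pm/m\le\sigma^2$ and the two terms in $c_\pm$ have opposite signs. So $F\le\sigma^2+\max\{m/2,\,|\rho|+\rho^2\}\le m$.
* If $u\ge0$ and $m\ge4$, then $u\le\rho^2$ and $(1-u)(1+u\rho^2)\le1$. Since $\sigma^2+|\rho|\le5/4$, we get $F\le\frac54+\frac4{27}(m-1)+\frac m2\le m$.
* If $u\ge0$ and $m=3$, then $u=|\rho|$ and
$$F=1+3u+4u^2-4u^3-6u^4+u^5+u^6\le1+(3u-4u^4)+4u^2(1-u)\le1+1.3+0.6<3.$$

When $\rho=0$, the values are $\theta=\pm m^{-1/2}$, so $|\theta|\le1/\sqrt3$.

*Exponential moments.* Since $(m-1)|\rho|^{m-2}(1-|\rho|)\le1$, we have $m|u|\sigma^2\le3$ and $|c_\pm|\le5$. Also $d_++d_-\le2m$. The four values of $\theta$ at level $m$ therefore have squares summing to at most $4/m+C/m^2$. By (6), $\sum\theta^2\le4\ell_n+C$, and also $\sum|\theta|^3\le C$. This bounds $\operatorname{Var}Q=\frac12\sum\theta^2$. In the stated ranges $|\lambda\theta|\le1-\delta$, so

$$\log\mathbb Ee^{\lambda(Q-\mathbb EQ)}=-\frac12\sum\{\log(1-\lambda\theta)+\lambda\theta\}\le\frac{\lambda^2}4\sum\theta^2+C_\delta\sum|\theta|^3\le\lambda^2\ell_n+C_\delta.$$

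*Mean.* From (7), $\mathbb EQ=-\rho\sum_{m=3}^M(1-\rho^{2m-2})/m$. The terms of this sum with $m\le\sigma^{-2}$ total at most one, and $\sum_{m>\sigma^{-2}}\rho^{2m-2}/m\le1$. So the sum equals $\log(1+\sigma^2M)+O(1)$. Replacing $M$ by $\log n$ changes this by at most $|\log M-\ell_n|$, which is $o(x)$ by (6). ∎

**Proof of Lemma 3.4.** Put $\sigma^2=1-\rho^2$, $w=(y'-\rho y)/\sigma$ and $\mathcal I=(y^2+w^2)/2$. Under the law of a row, $y$ and $w$ are independent standard normal variables. We claim that

$$|\Delta(y,y')|\le\mathcal I-\kappa^2/2\qquad\text{outside }[-\kappa,\kappa]^2. \tag{15}$$

Both sides are unchanged if we swap the coordinates, or if we change the signs of $\rho$ and of one coordinate together. This leaves two cases.

*One extreme coordinate.* Assume $y>\kappa\ge|y'|$ and $\rho\ge0$. With $d=y-\kappa$ and $z=(y+\kappa)/2$,

$$\Delta=d(\rho z-y'),\qquad \mathcal I-\kappa^2/2=dz+w^2/2.$$

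If $y'\ge0$, both $\rho z$ and $y'$ lie in $[0,z]$, so $|\Delta|\le dz$. If $y'<0$, then $0\le\rho z-y'\le|w|$, so $|\Delta|\le(d^2+w^2)/2\le dz+w^2/2$.

*Two extreme coordinates.* Assume $y,y'>\kappa$, with $\rho$ of either sign. Put

$$u_1^2=\frac{(y+y')^2}{2(1+\rho)},\qquad u_2^2=\frac{(y-y')^2}{2(1-\rho)},\qquad u_0^2=\frac{2\kappa^2}{1+\rho}.$$

Then $\mathcal I=(u_1^2+u_2^2)/2$ and $\Delta=\frac{\sigma^2}2(u_0^2-u_1^2+u_2^2)$. Since $u_1^2\ge u_0^2\ge\kappa^2$, (15) follows.

For fixed $\lambda\in(0,1)$, the Gaussian tail bound gives

$$\mathbb E[e^{\lambda(Y_1^2-\kappa^2)/2};|Y_1|>\kappa]\le\frac{C_\lambda}{\kappa\nu}. \tag{16}$$

Integrating also over $w$, and using (15) and symmetry, we get $\mathbb Ee^{\lambda|\Delta|}\le1+C_\lambda/(\kappa\nu)$. Since $n/(\kappa\nu)=x/\kappa=o(x)$, the first assertion follows.

Now let $\rho=0$. With one extreme coordinate,

$$\mathcal I-\kappa^2/2=d\kappa+(d^2+y'^2)/2\ge2d|y'|=2|\Delta|.$$

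So the same argument with $\lambda=\sqrt3/2$ gives the second assertion. On $\mathcal D$ we have $|\Delta|=|yy'|-\kappa^2\le(y^2-\kappa^2)/2+(y'^2-\kappa^2)/2$. By (16) and independence, $n\,\mathbb E[e^{(1-\delta)|\Delta|};\mathcal D]\le C_\delta n/\nu^2=C_\delta x^2/n$, which gives the third. ∎

## C Proofs for Section 3.3

Throughout this appendix, $\Sigma=I_p$ and $x=2\log p$.

**Proof of Lemma 3.6.** Apply Lemma B.1 separately to each column, with $v=(h_3,\dots,h_M)$. With (14), this gives standard normal vectors $(g_{mj})_m$ whose coordinates are within $O_*(\omega)$ of the $\xi_m$ of column $j$.

Each vector is a function of the order statistics of its column and of auxiliary randomness. It is also independent of those order statistics that fall outside $[-\kappa,\kappa]$. Let $\mathcal H$ be generated by these extreme order statistics, the ranks and $Z^\circ$. Since the ranks and $Z^\circ$ are independent of the order statistics of $Z$, the $g_{mj}$ are independent of $\mathcal H$.

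Fix a pair of columns $Y,Y'$. Substituting $Y=S-D-A-r$ and its primed version into $J=D^\top Y'+D'^\top Y+D^\top D'$ gives

$$J=a_{jk}+o_*(x),\qquad a_{jk}=D^\top S'+D'^\top S-D^\top D',$$

by Lemma 3.1. The variable $a_{jk}$ is $\mathcal H$-measurable.

It remains to replace $\eta_m$ by $\eta^\circ_{mjk}$. A column $Y$ and its resampled version $Y^\circ$ have the same scores. So (5) and (6) give $\|Y-Y^\circ\|_2=O_*(\nu^{o(1)}\sqrt x)$. Write

$$\eta_m-\eta^\circ_{mjk}=n^{-1/2}\{\varphi_m(Y)-\varphi_m(Y^\circ)\}^\top Y'+n^{-1/2}\varphi_m(Y^\circ)^\top(Y'-Y'^\circ).$$

Given $(Y,Y^\circ)$, the first term is centered Gaussian with standard deviation $O_*(\nu^{-1/2+o(1)})$. Given $(Y',Y'^\circ)$, the second is a weighted sum of the iid variables $\varphi_m(Y_i^\circ)$. For $m\ge3$, Lemma A.1 bounds these by $\nu^{o(1)}$ and their mean by $\nu^{-3/4+o(1)}$ in absolute value. Gaussian tails and Hoeffding's inequality show that both terms are $O_*(\omega)$, uniformly in $m$.

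All factors in (7) are $O_*(\nu^{o(1)}\sqrt x)$, so $\widehat Q=-Q^\circ_{jk}+o_*(x)$. Proposition 3.2 and a union bound over at most $e^x$ pairs finish the proof. ∎

**Proof of Lemma 3.7.** We select columns with large conditional variance and apply the second-moment method to their pairs. Assume $\varepsilon<1$, and put $\alpha=(x-3\ell_n)_+/4$ and $y=x/2-\alpha$. Checking the cases $x\le3\ell_n$ and $x>3\ell_n$ gives

$$\frac x4\le y\le\frac x2,\qquad 2\ell_n+\frac{4\alpha}3\ge\frac x3,\qquad 2\sqrt{y\,(2\ell_n+4\alpha/3)}=\beta_{\sqrt3}(x). \tag{17}$$

*Selection.* Let $V_j=\sum_{m=3}^Mg_{mj}^2/m$. The terms with $m\ge4$ have bounded total variance, so their sum exceeds $\log M-C$ with probability at least $1/2$. Independently, $g_{3j}^2\ge2\alpha$ with probability $e^{-\alpha+o(x)}$. There are $p=e^{x/2}$ independent columns. Hence, with probability tending to one, we can use the $g_{mj}$ to choose a set $\mathcal J$ of deterministic size $e^{y+o(x)}$ on which

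$$V_j\ge\log M-C+2\alpha/3=\ell_n+2\alpha/3-o(x).$$

*Pairs.* Condition on the $g_{mj}$, which leaves the law of $Z^\circ$ unchanged. The variable $X_{jk}=Q^\circ_{jk}/\sqrt{V_j+V_k}$ is a linear combination of $(\eta^\circ_{mjk},\eta^\circ_{mkj})_m$ whose coefficient vector has norm one. The polynomials $h_{m-1}(z_j)z_k$, for $m\ge3$ and ordered pairs $j\ne k$, are orthonormal.

Apply Lemma B.1 and the estimate (14) to three distinct columns $j,k,l$ of $Z^\circ$. They place $(X_{jk},X_{jl})$ within $O_*(\sqrt M\omega)=o_*(\sqrt x)$ of a pair of independent standard normal variables, uniformly in the coefficients. For $u=2(1-\varepsilon/2)\sqrt y$ we obtain

$$\mathbb P(X_{jk}>u)=e^{-u^2/2+o(x)},\qquad \mathbb P(X_{jk}>u,\ X_{jl}>u)\le e^{-u^2+o(x)}.$$

Let $\mathcal K$ count the pairs in $\mathcal J$ with $X_{jk}>u$. Disjoint pairs are independent, so

$$\mathbb E\mathcal K=e^{2y-u^2/2+o(x)}\to\infty,\qquad \operatorname{Var}\mathcal K\le\mathbb E\mathcal K+e^{3y-u^2+o(x)}=o\big((\mathbb E\mathcal K)^2\big).$$

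With probability tending to one, some pair in $\mathcal J$ therefore has $Q^\circ_{jk}>u\sqrt{V_j+V_k}$. By (17), the right side is at least $(1-\varepsilon/2-o(1))\,\beta_{\sqrt3}(x)$. ∎
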